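# On the approximability of trivially perfect deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding the fewest edges to make a graph trivially perfect is equivalent to minimizing the total depth of a vertex partition tree. We consider the opposite problem, in which the fewest edges are to be deleted. We show that it is NP-hard to approximate within any constant factor, even on split graphs. On the other hand, we give a randomized polynomial-time algorithm with expected approximation ratio $O(\log\log n)$ on all $n$-vertex graphs. Both results also hold for the problem of making a set family laminar by removing the fewest elements from its sets.

## 1 Introduction

Hierarchical structure in a network is often described by a rooted forest on its vertices. The description is exact when two vertices are adjacent precisely if one is an ancestor of the other. Graphs with such a description are called *trivially perfect*. Nastos and Gao [14] proposed to find nested communities in an arbitrary graph by modifying it into a closest trivially perfect graph. Høgemo, Bergougnoux, Brandes, Paul and Telle [13] showed that, when only additions are allowed, this amounts to computing $\mathsf{VPT\text{-}sum}$, the vertex counterpart of Dasgupta's clustering objective [7]. That parameter has an $O(\sqrt{\log n})$-approximation [17].

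In this paper only deletions are allowed. This is the natural restriction when every relation asserted by the hierarchy must have been observed. It asks for a forest of *maximum* total depth in which every ancestor pair is an edge, and we measure a solution by the number of edges left out. The problem is known as Trivially Perfect Deletion. It is NP-hard and has a kernel with a quadratic number of vertices; see Dumas and Perez [9] and the references there. Its counterpart for set families is the deletion-only version of the minimum-flip problem from phylogenetics [6].

Less is known about approximation. A constant ratio is possible on graphs of bounded degree [15]. For general graphs, we know of no earlier polylogarithmic ratio and of no result excluding a constant one. Trivially perfect graphs are the graphs without an induced $P_4$ or $C_4$, and neighboring deletion problems lie at opposite extremes. We show that this one lies strictly in between (Table 1).

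**Table 1.** Approximability of edge deletion. Lower bounds assume $\mathrm P\ne\mathrm{NP}$.

| forbidden induced subgraphs | approximability |
|---|---|
| $P_3$ (flat clusters) | ratio 2 [18] |
| $P_4,C_4$ (nested clusters) | no constant ratio; expected ratio $O(\log\log n)$ [*this paper*] |
| $C_4$ | no ratio polynomial in the optimum [5] |

The hardness proof combines several scales of Label Cover, in the spirit of the multilayered PCP of Dinur, Guruswami, Khot and Regev [8]. It hides positions on a line by choosing a random scale, an idea familiar from ordering problems [12]. The algorithm uses randomly shifted grids [3] and top-down sampling from a linear program on a shallow tree [10, 11].

The paper is organized as follows. Section 2 gives definitions and two general lemmas. Section 3 proves the hardness result (Theorem 5), and Section 4 gives the algorithm (Theorem 10). The two bounds do not match, and we leave the exact growth of the best ratio open.

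## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $N_G[v]$ for the closed neighborhood of $v$ in $G$. In a rooted forest, every vertex is its own ancestor and descendant. The *closure* of a forest is the graph joining each vertex to its other ancestors, and a graph is *trivially perfect* if it is such a closure. A family of sets is *laminar* if any two members are nested or disjoint. We use three standard facts.

- In a trivially perfect graph, the closed neighborhood of an ancestor contains that of a descendant. In particular, a common neighbor $y$ of non-adjacent vertices $u,v$ satisfies $N[u]\subsetneq N[y]$.
- Every connected vertex set of a trivially perfect graph contains a common ancestor of all its members.
- The intersection graph of a laminar family of nonempty sets is trivially perfect.

**Definition (Trivially Perfect Deletion).** $\mathsf{TPD}(G)$ is the least number of edges whose deletion makes $G$ trivially perfect.

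**Definition (Laminar Deletion).** We are given elements $r$ with weights $\mu(r)>0$ and a list of sets $A$ with weights $w(A)>0$. We must choose subsets $A'\subseteq A$ that form a laminar family, at minimum cost $\sum_A w(A)\,\mu(A\setminus A')$.

**Lemma 1.** *From a Laminar Deletion instance with unary integer weights and optimum $\mathrm{opt}\ge1$, one can construct in polynomial time a split graph $G$ and a number $M$ with $M\cdot\mathrm{opt}/2\le\mathsf{TPD}(G)\le 2M\cdot\mathrm{opt}$. A solution deleting $k$ edges of $G$ yields a random laminar solution of expected cost at most $k/M+1/2$.*

*Proof.* Take a clique with $w(A)$ copies of each set $A$. Let $C\ge2$ be its size and let $M=C^2$. Add an independent set with $M\mu(r)$ copies of each element $r$, and join the copies of $r$ and $A$ whenever $r\in A$.

Given a laminar solution, assign $A'$, expanded to element copies, to each copy of $A$. Assign to each element copy its own singleton. The intersection graph is a trivially perfect subgraph of $G$, and it omits at most $M\cdot\mathrm{opt}+C^2$ edges if the solution is optimal.

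Conversely, take a forest whose closure is $G$ minus $k$ edges. Each clique vertex has at most one ancestor in the independent set. So on all but $k+C$ of the edges between the two sides, the element copy is a descendant of the set copy. Choose one random copy of every set and element, and let $A'$ consist of the elements whose copy descends from the copy of $A$. This family is laminar and has expected cost at most $(k+C)/M\le k/M+1/2$. ∎

The next lemma is a form of a theorem of Ambühl and Mastrolilli [2]. We include a proof by pivoting, in the style of [1].

**Lemma 2 (Ordering Lemma).** *Let every vertex $u$ of a tournament carry a finite set $M(u)$. Put $f(X)=|\bigcup_{u\in X}M(u)|$, and let $X_u$ consist of $u$ and its in-neighbors. One can find in polynomial time a linear order with*
$$\sum_u f(\{u':u'\le u\})\le\sum_u f(X_u).$$

*Proof.* Maintain an ordered partition, initially with one part, such that all arcs between parts point forward. *Pivoting* at $p$ splits the part containing $p$ into the in-neighbors of $p$, then $p$, then its out-neighbors, and redirects arcs accordingly. For $u$ in that part, $X_u$ becomes $X_u\cap X_p$ if $u\to p$, and $X_u\cup X_p$ if $p\to u$.

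Sum the change of $\sum_u f(X_u)$ over all pivots in one part. Each arc $u\to p$ contributes
$$f(X_u\cap X_p)+f(X_u\cup X_p)-f(X_u)-f(X_p)\le0.$$
Hence some pivot causes no increase. Repeat until all parts are singletons. ∎

## 3 Hardness of Approximation

We reduce through a covering problem in which decisions are made while a scenario is gradually revealed.

**Definition (Rescue instance).** A rescue instance of length $J$ consists of:

- a rooted *scenario tree* with all leaves at depth $J$, and a price $p(s)>0$ for each non-root node $s$;
- integers $0\le\rho(t)<t$ for $t\in[J]$, such that the integer intervals $(\rho(t),t]$ form a laminar family;
- a nonempty set of *items*, each with a positive penalty, a location at a non-leaf node, and a nonempty set of leaves below that node, called its *holes*.

Buying a node $s$ of depth $t$ *rescues* the holes below $s$ of all items located at ancestors of $s$ of depth in $[\rho(t),t)$. An item is *safe* if all its holes are rescued. A solution pays the prices of the nodes it buys and the penalties of the unsafe items.

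**Lemma 3.** *Let the integer $\Lambda\ge2$ bound the number of nodes plus items of a rescue instance, all prices and penalties, and their reciprocals. One can construct a Laminar Deletion instance, with weights between $\Lambda^{-O(J)}$ and $\Lambda^{O(J)}$, whose optimum is between 1 and 6 times that of the rescue instance.*

*Proof.* Put $X=\Lambda^3$ and give the root price 1. Let $t^+$ be the largest among $t$ and the numbers $t'$ with $\rho(t')=t$. By laminarity,
$$\rho(t)<j<t\quad\Longrightarrow\quad j^+<t.\tag{1}$$
For a node $s$ of depth $t$, create two elements $r_s,r'_s$, each of weight $\mu_s=p(s)X^{-2t}$. Let $U_s$ contain the elements of all descendants of $s$. Create the following sets at $s$, in this order:

- a *barrier* $U_s$, of weight $X^{2t^++1}$;
- for each item at $s$, the set $U_s\setminus\{r_\omega:\omega\text{ is one of its holes}\}$, of weight equal to its penalty divided by $\mu_s$;
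- a *gate* $U_s\setminus\{r'_s\}$, of weight $X^{2t+2}$.

Note that $\mu(U_s)\le 2\mu_s+2\Lambda^2X^{-2t-2}\le3\mu_s$.

*From a rescue solution to a laminar one.* List the sets along each root path from top to bottom. The *range* of a node $s$ of depth $t$ starts just after the barrier of its ancestor at depth $\rho(t)$ and ends with the gate of its parent. For each bought $s$, remove $U_s$ from all sets in its range. Also empty the sets of the unsafe items.

A safe item at $s$ ends up with the same set as if it had started from all of $U_s$, so we may treat it that way. Consider two sets $A$ above $B$ on a root path, neither belonging to an unsafe item. If some $U_s$ removed from $A$ contains $B$, then $A'$ and $B'$ are disjoint. Otherwise, each $U_s$ removed from $A$ is disjoint from $B$ or is also removed from $B$, so $B'\subseteq A'$. The family is therefore laminar.

The last gate in the range of $s$ has weight $X^{2t}$. By (1), each of the at most $3\Lambda\le X$ other sets has weight at most $X^{2t-1}$. Buying $s$ thus costs at most $2X^{2t}\cdot3\mu_s=6p(s)$. Emptying an item costs at most three times its penalty.

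*From a laminar solution to a rescue one.* Buying nothing costs at most $\Lambda^2$, so we may assume that the laminar solution costs less than $\Lambda^2=X/\Lambda$. Then the gate and the barrier of every $s$ keep $r_s$. If $s$ has depth $t\ge1$, the barrier of its ancestor at depth $\rho(t)$ also keeps $r_s$.

Buy $s$ if the gate of its parent loses $r_s$. That loss costs exactly $p(s)$. An item at $s$ that loses $r_s$ or $r'_s$ has paid its penalty, so it suffices to show that an item whose set $A'$ keeps both is safe.

Take one of its holes $\omega$. Let $s'$, of depth $t$, be the first node on the path from $s$ to $\omega$ with $r_{s'}\notin A'$. The kept gate of the parent of $s'$ meets $A'$ and lacks $r'_s$, so it is contained in $A'$. Hence it loses $r_{s'}$, and $s'$ is bought. If $\rho(t)$ exceeded the depth of $s$, the same argument would show that the barrier at depth $\rho(t)$ loses $r_{s'}$, which is impossible. So $s'$ rescues $\omega$. ∎

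We use the following consequence of the PCP theorem and parallel repetition [4, 16]. For each $\delta>0$ there are alphabets $\Sigma,\Gamma$ with $|\Sigma|\ge|\Gamma|\ge2$ and a polynomial-time reduction from 3-SAT to *Label Cover*. An instance is a bipartite graph with a map $\pi_{uv}:\Sigma\to\Gamma$ on each edge. An edge $uv$ is satisfied if $\pi_{uv}$ maps the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a $\delta$ fraction.

Fix a constant $m$. Apply this reduction $m$ times to the same formula, obtaining alphabets $\Sigma_i,\Gamma_i$ from the parameters
$$\delta_i=(m\,n_{i-1})^{-3},\qquad\text{where } n_0=1\text{ and } n_i=|\Sigma_1|\cdots|\Sigma_{i-1}|\,|\Gamma_i|.$$
Note that $n_i\ge2n_{i-1}$. Let $y=(u_1v_1,\dots,u_mv_m)$ consist of independent uniform edges of the $m$ instances. Its *$i$-view* is $x_i(y)=(u_1,\dots,u_{i-1},v_i)$.

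A *slot* is a tuple in $\Sigma_1\times\dots\times\Sigma_m$. An *$i$-label* is one of the $n_i$ tuples $a=(\sigma_1,\dots,\sigma_{i-1},\gamma)$ with $\sigma_j\in\Sigma_j$ and $\gamma\in\Gamma_i$. Its *window* under $y$ consists of the slots that begin with $\sigma_1,\dots,\sigma_{i-1}$ and whose $i$-th entry is mapped to $\gamma$ by $\pi_{u_iv_i}$.

For fixed $y$ the windows are laminar, so we can list the slots with every window contiguous. For each $i$ and each $i$-label, insert a separate *marker* before the first slot of its window, with no slot in between. Markers of empty windows go anywhere. The resulting *word* of $y$ has a constant length $P$.

We place this word on a time line $[N]$, where $N=P^d$ and $d=25P^5$. Regard $[N]$ as the ordered leaves of a complete $P$-ary tree. Choose a uniform depth in $\{0,\dots,d-1\}$ and a uniform node $\omega$ of that depth. For each $j\in[P]$, let $\tau(j)$ be an independent uniform leaf below the $j$-th child of $\omega$. We call $q=(y,\tau)$ a *question*. The time $\tau(j)$ is *legal* for $q$ if position $j$ of the word holds a slot.

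**Definition (Probe).** For $i\in[m]$, the distribution $\Pr_i$ draws a question $q$ and a uniform position $j\in[P]$, and sets the *start* to $\ell=\tau(j)$.

- If position $j$ holds the marker of an $i$-label $a$, the *probe* is $\chi=(x_i(y),a,\ell)$. The *end* $e$ is the time of the last slot of the window of $a$, or $0$ if that window is empty.
- Otherwise, the probe is $\chi=(\ell)$ and $e=0$.

The start is uniform in $[N]$. A *strategy* $L$ assigns a set $L(q)$ of legal times to each question, and it *misses* if $L(q)\cap[\ell,e]=\emptyset$. A probe $\chi$ of positive probability is *caught* if $\Pr_i[\text{miss}\mid\chi]<\eta$, where $\eta=1/(4P^2)$. Let $c_i(L)$ be the probability under $\Pr_i$ that the probe is caught.

If the formula is satisfiable, fix satisfying labelings. The *honest* strategy chooses the one time of the slot given by these labelings. For every $i$, with probability $1/P$ the probe carries the label that they assign to its view, and such a probe is never missed. A single time thus serves all $m$ scales. This is impossible for unsatisfiable formulas.

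**Lemma 4.** *If the formula is unsatisfiable, every strategy satisfies $P\sum_i c_i(L)\le4\,\mathbb E|L(q)|+3$.*

*Proof.* Given $y$ and sets $A_i$ of $i$-labels, let $\kappa$ be the least number of slots meeting all their windows, or $P$ if one of these windows is empty.

First suppose that each $A_i$ is a fixed function of $x_i(y)$. We claim that
$$\mathbb E\Big[\sum_i|A_i|-4\kappa\Big]\le1.\tag{2}$$
When $\kappa=P$ the expression in brackets is negative. Otherwise $|A_i|\le\min(n_i,\kappa)$, since the windows of one scale are disjoint. The scales with $n_{i-1}\le\kappa$ therefore contribute at most $3\kappa$ to the sum. The remaining scales contribute at most $\kappa$ if their windows are pairwise disjoint.

If they are not, then for some $i<j$ they contribute at most $m\,n_{i-1}$, and the following event occurs: $|A_i|,|A_j|\le n_{i-1}$, and $\pi_{u_iv_i}$ maps the $i$-th entry of a member of $A_j$ to the last entry of a member of $A_i$. Fix all edges of $y$ except the $i$-th. Then $A_i$ depends only on $v_i$, and $A_j$ only on $u_i$. Labeling these vertices from random members of the sets shows that the event has probability at most $n_{i-1}^2\delta_i$. Summing over $i<j$ proves (2).

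Now let $A_i$ consist of the $i$-labels $a$ for which $(x_i(y),a,\ell)$ is caught, where $\ell$ is the time of the marker of $a$. For each $(i,x,a)$, being caught is a $0/1$ function of $\ell$. Its averages over the nodes of a random root-to-leaf path form a martingale in $[0,1]$, whose expected squared increments sum to at most 1. Hence, for fixed $j$, its averages below $\omega$ and below the $j$-th child of $\omega$ differ by at most $\sqrt{P/d}=1/(5P^2)$ in expectation.

Given $y$ and $\omega$, the events $a\in A_i$ are independent, since markers occupy distinct positions. Replace the probability of each by the corresponding average below $\omega$. The two experiments can be coupled to agree except with probability $1/(5P)$. In the new experiment, the memberships for all $(i,x,a)$ can be drawn before $y$, so (2) applies. The expression in brackets lies in $[-4P,P]$. In the original experiment we therefore have
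$$P\sum_i c_i(L)=\mathbb E\sum_i|A_i|\le4\,\mathbb E\kappa+2.$$

Finally, the expected number of labels in the sets $A_i$ whose window is missed by $L(q)$ is at most $P\eta$. If there is no such label, then $\kappa\le|L(q)|$. Thus $\mathbb E\kappa\le\mathbb E|L(q)|+P^2\eta$, and the lemma follows. ∎

We now repeat this construction until the honest strategy saves almost every item. Each repetition has many children, which keeps later decisions from profiting from earlier outcomes.

**Theorem 5.** *Trivially Perfect Deletion on split graphs is NP-hard to approximate within any constant factor. The same holds for Laminar Deletion with unit weights.*

*Proof.* Fix an integer $K\ge1$. Choose $m$ so that $m\ge4(4K+3)\lambda$, where $\lambda=\lceil\ln(2mK)\rceil$. Put
$$Q=\lambda P,\qquad W=((N+1)/\eta)^Q,\qquad b=(4QW)^2.$$
We construct a rescue instance with optimum at most $2Q$ if the formula is satisfiable, and at least $KQ$ otherwise.

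*Steps.* Take a complete tree of height $Q$, the *schedule*, in which each internal node has $b$ children "of start $\ell$" for every $\ell\in[N]$. A leaf of the schedule consists of one step. An internal node $g$ consists of the steps of its children, in order of decreasing start, followed by $N$ steps of its own.

The interval of a leaf's step contains only that step. The interval of the $t$-th own step of $g$ comprises its children of start at most $t$ and its first $t$ own steps. These intervals are laminar and define $\rho$.

*Scenarios and prices.* For each internal $g$, independently draw a question $q_g$ and a uniform $e_g\in\{0,\dots,N\}$. The $t$-th own step of $g$ reveals $q_g$ and whether $e_g\ge t$. A leaf's step reveals nothing. The nodes of the scenario tree are the possible states of knowledge after each number of steps. The *history* of $g$ is the state before its first own step.

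Consider a state reached by the $t$-th own step of $g$, in which $t$ is legal for $q_g$ and $e_g\ge t$. Its price is the joint probability of the history and $q_g$, divided by the number of schedule nodes at the depth of $g$. All other prices are $2KQ$.

A solution that avoids the price $2KQ$ is the same as a choice of a strategy $L_g$ for each $g$ and each history. Its total price is
$$\sum_{\text{depths}}\ \operatorname*{avg}_g\ \mathbb E|L_g(q_g)|.\tag{3}$$

*Items.* Take a scale $i$, a leaf of the schedule with proper ancestors $g_1,\dots,g_Q$, and a state $s$ just before that leaf's step. Take probes $\chi_1,\dots,\chi_Q$ of positive probability under $\Pr_i$, where $\chi_h$ has the start of the child of $g_h$ leading to the leaf. These data define an item at $s$, with penalty
$$2KQ\cdot\Pr[s]\cdot\prod_h\frac{\Pr_i[\chi_h]}{b}.$$
Its holes are the complete scenarios extending $s$ in which $(q_{g_h},\chi_h,e_{g_h})$ has positive probability under $\Pr_i$ for every $h$. Such a hole is rescued exactly if some $L_{g_h}(q_{g_h})$ contains a time between the start of $\chi_h$ and $e_{g_h}$. The penalties of each scale sum to $2KQ$.

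*Satisfiable formulas.* Using the honest strategy everywhere has price $Q$. An item is safe as soon as one of its probes carries the correct label. The total cost is at most $Q+2mKQ(1-1/P)^Q\le2Q$.

*Unsatisfiable formulas.* Consider a solution of total price below $KQ$. By (3) and Lemma 4, some scale $i$ satisfies
$$\sum_{\text{depths}}\ \operatorname*{avg}_g\ \mathbb E\,c_i(L_g)\le\frac{(4K+3)Q}{mP}\le\frac14.\tag{4}$$
Define $\psi_{g,\chi}=0$ if $L_g$ catches $\chi$, and otherwise
$$\psi_{g,\chi}=\frac{\Pr_i[q_g,e_g\mid\chi,\ L_g\text{ misses}]}{\Pr[q_g]/(N+1)}.$$
Given the history of $g$, this variable has mean 1 whenever $\chi$ is not caught. Put $Z_g=1$ for leaves of the schedule, and for internal nodes put
$$Z_g=\sum_\chi\Pr\nolimits_i[\chi]\;\psi_{g,\chi}\;\bar Z_{g,\operatorname{start}(\chi)},$$
where $\bar Z_{g,\ell}$ is the average of $Z$ over the children of start $\ell$.

Expand $Z_{\rm root}$ as a sum over schedule leaves and tuples of probes. The product $\prod_h\psi_{g_h,\chi_h}$ has mean at most 1 given the state $s$. It is positive only in unrescued holes of the corresponding item. Hence the penalties paid are at least $2KQ\cdot\mathbb EZ_{\rm root}$, and it remains to show that $\mathbb EZ_{\rm root}\ge1/2$.

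An uncaught probe is missed with probability at least $\eta$, so $\sum_\chi\Pr_i[\chi]\psi_{g,\chi}\le(N+1)/\eta$. Therefore $0\le Z_g\le W$. By induction, each $Z_g$ has mean at most 1 given everything that precedes the steps of its subtree. Orthogonality of martingale differences then gives $\mathbb E(\bar Z_{g,\ell}-1)^+\le W/\sqrt b$. Since starts are uniform,
$$\mathbb E[Z_g\mid\text{history}]\ \ge\ \frac1N\sum_\ell\bar Z_{g,\ell}\ -\ c_i(L_g)\ -\ \frac1N\sum_\ell(\bar Z_{g,\ell}-1)^+ .$$
Take expectations, average over each depth, and sum over the depths. By (4),
$$\mathbb EZ_{\rm root}\ge1-\tfrac14-QW/\sqrt b=\tfrac12 .$$

*Size and gap.* The length of the instance depends only on $K$. Its size, its prices and penalties, and their reciprocals are polynomially bounded. Apply Lemma 3, scale the element weights and the set weights so that each has minimum 1, and round them up. The weights become polynomially bounded integers, and rounding changes the scaled costs by a factor of at most 4. Lemma 1 then yields split graphs with a gap of at least $K/192$.

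For unit weights, replace each element and each set by as many copies as its weight. Choosing random copies as in Lemma 1 shows that this preserves the optimum. ∎

## 4 An $O(\log\log n)$-Approximation

Let $k=\mathsf{TPD}(G)$. Fix an optimal subgraph $H^*$, the closure of a forest $T^*$. Write $N^*[v]$ for its closed neighborhoods, $t^*(v)=|N^*[v]|$, and $D^*(v)$ for the descendants of $v$ in $T^*$.

We first find a forest that is close to $G$ but may use non-edges. We then repair it.

**Lemma 6.** *One can compute in polynomial time a forest $T$ on $V(G)$ whose closure differs from $G$ in at most $180k$ pairs.*

*Proof.* Order the vertices by nondecreasing degree in $G$. There is a forest in which the descendants of each $v$ form the component $C_v$ of $v$ in $H^*[\{w:w\le v\}]$. Its closure contains $H^*$. The set $C_v$ contains a common $T^*$-ancestor $r$, so
$$|C_v\cup N^*[v]|\le t^*(r)\le|N_G[r]|\le|N_G[v]|.$$
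The closure thus adds at most $\sum_v(|N_G[v]|-t^*(v))=2k$ edges to $H^*$, and differs from $G$ in at most $3k$ pairs.

Let $A(u)$ be the set of neighbors of $u$ that precede it. Take variables $x(u,w)\in[0,1]$ for $w<u$, put $x(u,u)=0$, and require
$$|x(u,w)-x(u,v)|\le x(v,w)\qquad(w<v<u).$$
Minimize $\sum_u\varepsilon(u)$, where
$$\varepsilon(u)=\sum_{w\in A(u)}x(u,w)+\sum_{w<u,\ w\notin A(u)}(1-x(u,w)).$$
Setting $x=0$ on the ancestor pairs of the forest above, and $x=1$ elsewhere, shows that the minimum is at most $3k$.

Take an optimal solution, and call $u$ *good* if $\varepsilon(u)\le|A(u)|/60$. The parent of $w$ in $T$ is the first good $u>w$ with $x(u,w)\le1/3$, if there is one. Let $D(u)$ denote the descendants of $u$ in $T$. We prove by induction on $u$ that

1. if $u$ is good, then $D(u)\setminus\{u\}$ and $A(u)$ differ in at most $14\varepsilon(u)$ vertices;
2. at least half of the vertices $w\in D(u)$ have $x(u,w)\le1/6$.

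A vertex that is not good is a leaf, so assume that $u$ is good. Call $v<u$ *ambiguous* if $1/3<x(u,v)\le2/3$. By statement 2 for $v$, half of $D(v)$ then has $x(u,\cdot)\in[1/6,5/6]$. Considering the maximal ambiguous vertices shows that at most $12\varepsilon(u)$ vertices have an ambiguous ancestor.

For any other $w<u$, follow its ancestors as long as they precede $u$. The value $x(u,\cdot)$ changes by at most $1/3$ per step, so it stays in $[0,1/3]$ or stays in $(2/3,1]$. In the first case $w\in D(u)$, and in the second $w\notin D(u)$. Each such $w$ on which $D(u)$ and $A(u)$ disagree contributes at least $2/3$ to $\varepsilon(u)$. This proves statement 1.

It follows that $|D(u)|\ge2|A(u)|/3$, and that at most $14\varepsilon(u)+6\varepsilon(u)\le|A(u)|/3$ of its vertices have $x(u,\cdot)>1/6$. This proves statement 2. Every $u$, good or not, is now the later endpoint of at most $60\varepsilon(u)$ wrong pairs. ∎

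Let $H$ be the closure of $T$, and put $t(v)=|N_H[v]|$. The *gap* of a vertex $c$ with parent $p$ is the interval $(t(c),t(p)]$. Its length is the total size of the subtrees of the siblings of $c$. The gap of a root $c$ is $(t(c),\infty)$.

**Definition (Bands).** Choose $\xi$ uniformly among the multiples of $1/16$ in $[0,2^{\lceil\log_2n\rceil})$. The *class* of $c$ is $j=\lfloor\log_2|D(c)|\rfloor$, and its *grid* is $\xi+\frac{2^j}{16}\mathbb Z$. Cut the edge from $c$ to its parent if the gap of $c$ contains a point of its grid. The resulting components are the *bands*.

For a band $B$ with top vertex $c$, let $R(B)=D(c)$, and let $\theta(B)$ be the first point of the grid of $c$ above $t(c)$. Thus $\theta(B)$ lies in the gap of $c$, and $\theta(B)\le t(c)+|R(B)|/16$.

**Lemma 7.** *The bands have the following properties.*

*(a) Each band is a downward path, and a root path of $T$ meets at most $h=33(\log_2n+1)$ bands.*

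*(b) If $c$, its parent $p$, and a descendant $v$ of $c$ lie in one band, then $t(p)-t(v)\le|D(c)|/8$.*

*(c) Fix a downward path and integers $a\le a'$. The sum of $|R(B)|$ over the bands with top on that path and $\theta(B)\in(a,a']$ has expectation at most $32(a'-a)$.*

*(d) For a vertex $u$ and an integer $g\ge0$, let $\Lambda(u,g)$ be the union of $R(C)$ over the bands $C$ whose top is a proper descendant of $u$ and which have $\theta(C)>t(u)-g$. Then $\mathbb E|\Lambda(u,g)|\le36g$.*

*Proof.* (a) For each non-leaf vertex, call one child with a largest subtree *heavy*. Every other child $c$ has a gap of length at least $|D(c)|$, so its edge is cut. On a root path, the gaps of the class-$j$ vertices other than the first form an interval shorter than $2^{j+1}$. It contains at most 32 points of their grid.

(b) On the path from $c$ to $v$, the gaps of class $j$ form an interval without a grid point, so its length is below $2^j/16$. Sum over the classes.

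(c) If the gap of $c$ meets $(a,a']$ in length $\ell$, this part contains a point of its grid with probability at most $32\ell/|D(c)|$. The gaps along the path are disjoint.

(d) Consider the bands in the union with maximal $R(C)$. Suppose that one of them has its top $c$ off the path of heavy children from $u$, and put $s=t(u)-t(c)$. Then $s\ge|R(C)|$ and $s<g+|R(C)|/16$, so $s\le2g$. The other maximal sets lie in $N_H[u]\setminus N_H[c]$, which has size $s$. Hence $|\Lambda(u,g)|\le4g$. Otherwise all their tops lie on that path, and (c) applies. ∎

We arrange the bands in an auxiliary forest. The parent of a band is the band containing the parent of its top. Each vertex of $G$ is attached as a leaf to its own band. We call both bands and leaves *nodes*. The repair will let a node skip some of the bands above it.

**Definition (Routing).** A routing $S$ assigns to each node $\nu$ a set $S(\nu)$ of bands strictly above it. If $\nu$ has parent $B$, then $S(\nu)$ must be an initial segment, starting at the root side, of $S(B)\cup\{B\}$.

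If $C\in S(\nu)$, then $C$ belongs to the route of every node between $C$ and $\nu$, and the part of $S(\nu)$ above $C$ equals $S(C)$. The nodewise intersection of routings is a routing.

Our linear program has a probability variable for each node $\nu$ with parent $B$ and each admissible pair $(S(B),S(\nu))$. It requires that the marginal distribution of each $S(B)$ be the same wherever it occurs. There are $n^{O(1)}$ such variables, since $h=O(\log n)$. A solution defines a random routing by top-down sampling, and
$$q(B,\nu)=\Pr[B\notin S(\nu)]$$
is a linear function of it. We put $q(B,B)=0$.

For $u\in B$ and $w\in R(B)$, a variable $z(u,w)\in[0,1]$ indicates that $u$ gives up $w$. In particular, $z(u,u)$ indicates that $u$ leaves its band. For distinct $u,u'\in B$, a variable $o(u,u')\in[0,1]$ indicates that $u$ precedes $u'$. The constraints are:

- **(L1)** $z(u,w)=1$ if $w\notin N_G[u]$.
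- **(L2)** $z(u,w)\ge q(B,w)$ and $z(u,w)\ge z(u,u)$.
- **(L3)** $z(u,u)+z(u',u')\ge1$ if $uu'\notin E(G)$.
- **(L4)** $o(u,u')+o(u',u)=1$ and $z(u',w)\ge z(u,w)+o(u,u')-1$.
- **(L5)** $z(u,w')\ge z(u,w)-q(C,w)$ for every band $C$ strictly below $B$ and all $w,w'\in R(C)$.

Let $\phi(x)\ge x^2$ be the convex piecewise linear function that interpolates $x^2$ at the integers. We minimize
$$\sum_B\bigg[\phi\Big(\sum_{u\in B}z(u,u)\Big)+\sum_{\substack{u,w\in B\\ uw\in E(G)}}\big(z(u,w)-z(u,u)\big)+\sum_{\substack{u\in B,\ w\in R(B)\setminus B\\ uw\in E(G)}}z(u,w)\bigg],$$
where the middle sum is over ordered pairs.

**Lemma 8.** *The optimum of this program has expectation $O(k)$ over the choice of $\xi$.*

*Proof.* Let $e(v)=|N_H[v]\mathbin\triangle N^*[v]|$, so that $\sum_ve(v)=O(k)$. Let $\bar e(v)$ be the least integer $g\ge e(v)$ such that, for every ancestor $c$ of $v$ in $T$, at least half of $D(c)$ has $e\le g$.

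If $\bar e(v)\ge g\ge1$, then $e(v)\ge g$ or $v$ lies in a subtree in which more than half of the vertices have $e\ge g$. The maximal such subtrees are disjoint, so $|\{\bar e\ge g\}|\le3|\{e\ge g\}|$. Hence $\sum_v\bar e(v)=O(k)$.

*Discarded vertices.* Call $y\in R(B)$ *irregular for $B$* if $t(y)+e(y)\ge\theta(B)$, and *regular for $B$* otherwise. Call $u\in B$ *spoiled* if it is irregular for $B$, or if more than $|R(B)|/8$ vertices are. Apply Lemma 7(c) to the root path of each $y$ and the interval $(t(y),t(y)+e(y)]$. This gives
$$\mathbb E\sum_B|R(B)|\cdot|\{\text{spoiled vertices of }B\}|=O(k).\tag{5}$$

Call $u$ *weak* if $|D^*(u)|\le6\bar e(u)$. Two vertices adjacent in $H$ are either comparable in $T^*$ or counted by $e$. So every set $U$ of weak vertices on a root path of $T$ satisfies
$$|U|^2\le13\sum_{u\in U}\bar e(u).\tag{6}$$
Let $K(B)$ consist of the vertices of $B$ that are neither spoiled nor weak.

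*The set $K(B)$ is a clique of $H^*$.* Suppose that $w,v\in K(B)$ are non-adjacent in $H^*$, with $w$ above $v$ in $T$, and put $g=t(w)-t(v)$. We have $D^*(v)\subseteq N^*[v]\setminus N^*[w]$ and $D^*(w)\subseteq N^*[w]\setminus N^*[v]$. Therefore
$$|D^*(v)|\le e(v)+e(w),\qquad|D^*(w)|\le e(v)+e(w)+g.$$
As neither vertex is weak, $e(w)>5\bar e(v)$ and $g>4e(w)$.

Let $c$ be the first vertex on the path from $w$ to $v$ with $t(c)\le t(w)-g/2$. By Lemma 7(b), $|D(c)|>4g$. All but at most $g+e(v)+e(w)<2g$ vertices of $D(c)$ are common neighbors of $v$ and $w$ in $H^*$. So some common neighbor $y\in D(c)$ has $e(y)\le\bar e(v)$. Then
$$t^*(y)\le t(w)-g/2+\bar e(v)<t(w)-e(w)\le t^*(w),$$
which contradicts $N^*[w]\subseteq N^*[y]$.

*An integral solution.* Let $R^*(B)=R(B)\cap\bigcup_{u\in K(B)}N^*[u]$, and let $R^*(w)=\{w\}$ for a leaf $w$. Say that $u\in K(B)$ *reaches* a node $\nu$ strictly below $B$ if $R^*(\nu')\subseteq N^*[u]$ for every node $\nu'\ne B$ on the path from $B$ to $\nu$. Vertices outside $K(B)$ reach nothing.

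Set $z(u,w)=0$ if $u$ reaches $w$, and $z(u,w)=1$ otherwise. Let $S(\nu)$ consist of the bands with a vertex that reaches $\nu$. Order $K(B)$ by decreasing closed neighborhoods in $H^*$, and put the rest of $B$ last.

If $C\in S(\nu)$, then $R^*(\nu')\subseteq R^*(C)$ for all $\nu'$ on the path from $C$ to $\nu$. Hence a vertex in a band above $C$ reaches $\nu$ if and only if it reaches $C$. This shows that $S$ is a routing and that (L5) holds. Constraints (L1)–(L4) follow from the definitions, since $K(B)$ is a clique of $H^*$.

*Its cost.* The first terms of the objective total $\sum_B|B\setminus K(B)|^2$, which has expectation $O(k)$ by (5) and (6). The second terms count only edges outside $H^*$, and total at most $2k$. In the third terms, edges outside $H\cap H^*$ contribute $O(k)$.

It remains to count the pairs with $u\in B$ and $w\in(D(u)\setminus B)\cap N^*[u]$ such that $u$ does not reach $w$. By Lemma 7(d), we may ignore those with $w\in\Lambda(u,2\bar e(u))$. By (5), we may ignore those with $u$ spoiled. Two cases are left.

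*Case 1: $u$ is weak.* At most $6\bar e(u)$ vertices $w$ lie in $D^*(u)$. Any other $w$ is a $T^*$-ancestor of $u$, so $t(w)\ge t(u)-e(u)-e(w)$. If $\bar e(w)\le\bar e(u)$, then $w\in\Lambda(u,2\bar e(u))$. On the other hand, by (6), each $w$ has at most $13\bar e(w)$ weak ancestors $u$ in $T$ with $\bar e(u)\le\bar e(w)$. This case contributes $O(k)$.

*Case 2: $u\in K(B)$.* Let $C$ be the first band strictly below $B$ on the way to $w$ with $R^*(C)\not\subseteq N^*[u]$. Since $w\notin\Lambda(u,2\bar e(u))$, every $y$ that is regular for $C$ has $t^*(y)<\theta(C)\le t^*(u)$.

Take $v\in K(C)$ with $N^*[v]\not\subseteq N^*[u]$. As $v$ is regular, it is not adjacent to $u$ in $H^*$. Consequently, all common neighbors of $u$ and $v$ in $R(C)$ are irregular, and there are at most $|R(C)|/8$ of them.

Lemma 7(b) gives $|R(C)\setminus N_H[v]|\le|R(C)|/8$, and also $e(v)<\theta(C)-t(v)\le3|R(C)|/16$. So at least half of $R(C)$ lies in $N^*[v]\setminus N^*[u]$, and these vertices are counted by $e(u)$. For fixed $u$, the sets $R(C)$ arising here are disjoint. This case contributes at most $2e(u)$ for each $u$. ∎

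The only non-constant loss occurs when we round the routing.

**Lemma 9.** *Let $\beta=\lceil16\ln(16h)\rceil$. Given a solution of the program, one can sample in polynomial time a routing $S'$ such that, for every band $C$ and node $\nu$ strictly below it,*

*(i) $C\in S'(\nu)$ implies $q(C,\nu)\le1/8$;*

*(ii) $\Pr[C\notin S'(\nu)]\le(\beta+1)\,q(C,\nu)$.*

*Proof.* Let $S$ be the intersection of $\beta$ independently sampled routings, and let $\alpha$ be uniform in $[1/16,1/8]$. Define $S'$ top-down. For $\nu$ with parent $B$, let $S'(\nu)$ be the longest initial segment of $S'(B)\cup\{B\}$ all of whose members lie in $S(\nu)$ and have $q(\cdot,\nu)\le\alpha$. Then (i) holds.

We have $\Pr[C\notin S(\nu)]\le\beta\,q(C,\nu)$. Suppose instead that $C\in S(\nu)\setminus S'(\nu)$, and let $\nu'$ be the first node below $C$ on the way to $\nu$ with $C\notin S'(\nu')$. Since $C\in S(\nu')$, the segment was stopped by a band $B\in S(\nu')$, at or above $C$, with $q(B,\nu')>\alpha$. This band survived up to the parent of $\nu'$, or is that parent. So $\nu'$ is the first node at which the nondecreasing value $q(B,\cdot)$ exceeds $\alpha$. In particular, $q(B,C)\le\alpha<q(B,\nu)$.

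In any routing, losing $B$ between $C$ and $\nu$ entails losing $C$. Hence
$$q(B,\nu)-q(B,C)\le q(C,\nu).\tag{7}$$
For fixed $B$, the condition on $\alpha$ therefore has probability at most $16\,q(C,\nu)$. Given $\alpha$, the node $\nu'$ is determined, and $\Pr[B\in S(\nu')]\le(15/16)^\beta\le1/(16h)$. Summing over the at most $h$ choices of $B$ proves (ii). ∎

**Theorem 10.** *There is a randomized polynomial-time algorithm that, given any $n$-vertex graph $G$, returns a trivially perfect spanning subgraph, deleting $O(\log\log n)\cdot\mathsf{TPD}(G)$ edges in expectation.*

*Proof.* Compute $T$, draw the bands, solve the program, and sample $S'$. Let
$$I(B)=\{u\in B:z(u,u)\le1/8\},$$
which is a clique of $G$ by (L3). For each $u\in I(B)$, extend $S'(u)$ to all of $S'(B)\cup\{B\}$. Property (ii) is preserved. By (7) and (L2), property (i) still holds with $1/4$ in place of $1/8$.

Put $R'(B)=\{w:B\in S'(w)\}$. Partition $R'(B)\setminus I(B)$ into *blocks*. There is one block $R'(C)$ for each band $C$ whose route ends at $B$, and one singleton for each remaining vertex. For $u\in I(B)$, let $M(u)$ be the union of the blocks not contained in $N_G[u]$. By (L1) and (L5), every $w\in M(u)$ has $z(u,w)\ge3/4$.

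Form a tournament on $I(B)$ in which $u'\to u$ only if $o(u',u)\ge1/2$. By (L4), $z(u,w)\ge1/4$ whenever $w\in M(u')$ and $u'\to u$. Order $I(B)$ by Lemma 2, and let
$$A(u)=R'(B)\setminus\bigcup_{u'\le u}M(u').$$
For vertices in no set $I(B)$, let $A(u)=\{u\}$. In all cases $u\in A(u)\subseteq N_G[u]$.

These sets are laminar. Within $I(B)$ they form a chain. If $R'(C)$ meets $R'(B)$ for a band $C$ strictly below $B$, then $R'(C)$ lies in one block of $B$. We return the intersection graph of the sets $A(u)$. It is trivially perfect, and its edges are exactly the pairs $uw$ with $w\in A(u)\setminus\{u\}$. So it is a subgraph of $G$.

We count the deleted edges. At most $180k$ edges of $G$ lie outside $H$. Every other edge has the form $uw$ with $u\in B$ and $w\in R(B)$, and edges inside $I(B)$ are kept. Put $s_B=\sum_{u\in B}z(u,u)$, so that $|B\setminus I(B)|\le8s_B$. The remaining losses are of four kinds.

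- At most $64s_B^2$ edges have both ends in $B\setminus I(B)$.
- An edge with $u\in B\setminus I(B)$ and $w\notin B$ has $z(u,w)\ge1/8$.
- An edge with $u\in I(B)$ and $w\notin I(B)$ has $w\notin R'(B)$ with probability at most $(\beta+1)z(u,w)$.
- Among the pairs in $I(B)\times(R'(B)\setminus I(B))$, Lemma 2 bounds the number with $w\notin A(u)$ by the number with $z(u,w)\ge1/4$. Both counts include all non-edges, so the same inequality holds for edges alone.

For pairs with $u\in I(B)$ and $w\in B\setminus I(B)$, the objective contains $z(u,w)-z(u,u)$ rather than $z(u,w)$. The differences sum to at most $8s_B^2$. Given $\xi$, the expected number of deletions is thus at most $180k$ plus $O(\beta)$ times the optimum of the program. Since $\beta=O(\log\log n)$, Lemma 8 completes the proof. ∎

Families that are already laminar are easily recognized, so Lemma 1 and Theorem 10 imply the following.

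**Corollary 11.** *Laminar Deletion with unit weights, on $n$ sets and elements in total, has a randomized polynomial-time algorithm with expected ratio $O(\log\log n)$.*

## 5 Conclusion

We have shown that deleting edges to obtain a hierarchy is strictly harder to approximate than deleting edges to obtain flat clusters, unless $\mathrm P=\mathrm{NP}$. With randomization, the difference is at most doubly logarithmic.

The main remaining question is the growth rate of the best ratio. Our reduction excludes each constant separately, and the exponent of its size grows very rapidly with that constant. The algorithm loses more than a constant only in Lemma 9, which is therefore the natural place to seek an improvement.

Another question concerns running time. The linear program lists all routes through $O(\log n)$ bands, so its size is a polynomial of high degree. Is there a combinatorial algorithm with the same ratio?
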